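\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Which Penalties Are Structured Sparsity Promoting Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax concave penalty is the $\ell_1$-norm minus its Moreau envelope, and Shen, Suter, and Tripp developed this identity into a general scheme for building penalties. We ask which of the penalties in common use the scheme can produce. We invert the scheme in every dimension and parametrize all folded concave penalties in its range. Our main result is that a $C^2$ folded concave penalty $\rho$ with eventually monotone second derivative is a convex function minus its Moreau envelope if and only if $\int_1^\infty\rho^{-3/2}<\infty$. The smoothed $\ell_q$ penalty is therefore obtained exactly when $q>2/3$. The logarithmic, exponential, arctangent, and transformed $\ell_1$ penalties are never obtained, even from a generalized envelope with an arbitrary matrix. SCAD is obtained exactly for an explicit countable dense set of shape parameters, whose only rational member greater than $2$ is $3$.
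\end{abstract}

\noindent\textbf{\textit{Keywords---}} Moreau envelope, folded concave penalty, SCAD, sparsity, Sturm comparison

\section{Introduction}

Many signals and regression vectors have only a few significant entries, and a standard way to recover them is to add a sparsity penalty to a data fitting term. The $\ell_1$-norm leads to convex problems but underestimates large entries. This has produced a long list of penalties $\sum_i\rho(|x_i|)$ with $\rho$ concave. Among them are the smoothly clipped absolute deviation penalty (SCAD) \cite{FanLi}, the minimax concave penalty (MCP) \cite{Zhang}, the logarithmic penalty \cite{CWB}, and smoothed $\ell_q$ penalties.

MCP has the further property of being a convex function minus the Moreau envelope of that same function. Selesnick \cite{SelTV,SelGMC} used this form to design nonconvex penalties that keep a least squares objective convex. Shen, Suter, and Tripp \cite{SST} studied $f_\alpha=f-\env_{\alpha f}$ for an arbitrary convex sparsity promoting $f$. They called these functions structured, and proved semiconvexity and thresholding guarantees for the whole family. A version with a matrix in the quadratic term of the envelope is developed in \cite{SelGMC,LMSS,AYY}. All of these works choose $f$ first and then study the resulting penalty.

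In this paper, we start from the penalty and ask whether any convex $f$ produces it. We show that, for fixed $\alpha$, there is at most one such $f$ up to a constant, and we give a formula for it. We then describe all structured folded concave penalties. For the usual smooth penalties, the answer depends only on growth at infinity, with critical exponent $2/3$. For SCAD, it depends on the arithmetic of the shape parameter: $a=3$ is structured, while the customary $a=3.7$ is not. Neither a nonseparable $f$ nor a matrix in the envelope changes these answers.

To our knowledge, the range of the scheme has not been determined before. A folded concave function with finite slope at the origin is always a difference of two convex functions \cite{NPR}, but that result places no relation between the two. Further penalties are obtained in \cite{AFS} by changing the kind of smoothing. The closest uniqueness theorems recover a convex function from the norms of its minimal subgradients \cite{PSV} or of its proximal points \cite{Vilches}. Our proofs borrow from three other areas: the verification argument of dynamic programming \cite{Bertsekas}, comparison of linear difference equations \cite{Patula}, and Herman's equation for invariant curves of twist maps \cite{Herman}. The mechanism behind our SCAD result, in which one discontinuity cancels another along an orbit, was found for invariant curves by H\'enon and Wisdom \cite{HW} and studied by Bullett \cite{Bullett}.

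Section~\ref{sec:mot} explains informally where the exponent comes from. Section~\ref{sec:def} fixes the definitions, inverts the scheme, and reduces separable penalties to one variable. Section~\ref{sec:main} contains the parametrization and the main theorem. Piecewise quadratic penalties are classified in Section~\ref{sec:special}. Section~\ref{sec:ex} treats the standard examples, and Section~\ref{sec:con} concludes.

\section{Motivation}\label{sec:mot}

Let $f$ be an even convex function on $\R$, differentiable away from the origin, and write $f_\alpha=\rho(|\cdot|)$. Put $p=\prox_{\alpha f}$ and $\varphi(x)=x+\alpha f'(x)$. The envelope has derivative $(x-p(x))/\alpha$, so for $x>0$,
\begin{equation}\label{eq:herman}
\varphi(x)+p(x)=2x+\alpha\rho'(x),\qquad p(\varphi(x))=x.
\end{equation}
This has the form of Herman's equation \cite{Herman}.

For example, let $H$ be the Huber function, with $H'(x)=\min\{x,1\}$ for $x\ge0$. Then $|\cdot|-H$ is MCP. Take instead $f=|\cdot|+H$ and $\alpha=1$. We have $\varphi(x)=\min\{2x+1,x+2\}$ and $p(x)=\max\{0,(x-1)/2,x-2\}$, so
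$$
\rho'(x)=\min\left\{1,\frac{(3-x)_+}{2}\right\}.
$$
This is SCAD with $a=3$.

One might now expect every reasonable penalty to be structured. Formally $f_\alpha\approx\frac\alpha2(f')^2$ for small $\alpha$, and $f'=\sqrt{2\rho/\alpha}$ defines a convex function whenever $\rho$ is nondecreasing. However, this approximation misses an obstruction. By \eqref{eq:herman}, the orbits of $\varphi$ obey
$$
x_{k+1}-2x_k+x_{k-1}=\alpha\rho'(x_k),
$$
a discrete form of Newton's law. A particle of energy $E$ has speed about $\sqrt{2\alpha(\rho+E)}$, so its travel time varies with $E$ at a rate proportional to $\int\rho^{-3/2}$. The corner of $f$ at the origin launches particles with slightly different energies. If the integral diverges, a faster particle should eventually overtake a slower one. This cannot happen to orbits of the increasing map $\varphi$.

The argument just given is only a heuristic, and both MCP and the example above escape it. Our goal is to determine when its conclusion is correct.

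\section{Seeds of Sparsity Promoting Functions: Definition and Recovery}\label{sec:def}

We use the notation of \cite{SST} and standard facts of convex analysis from \cite{BC}. The proper lower semicontinuous functions on $\R^n$ form the set $\Gamma(\R^n)$, and the convex ones among them form $\Gamma_0(\R^n)$. A function $g\in\Gamma(\R^n)$ is \emph{sparsity promoting} if $g(0)=0=\min g$ and the Fr\'echet subdifferential $\partial g(0)$ contains a nonzero vector.

For $f\in\Gamma_0(\R^n)$ and a real matrix $B$ with $n$ columns, possibly singular, set
$$
\env_{B,f}(x)=\inf_{u\in\R^n}\left\{f(u)+\tfrac12\|B(u-x)\|^2\right\}.
$$
When this envelope is finite, put $f_B=f-\env_{B,f}$. The choice $B=\alpha^{-1/2}I$ gives the Moreau envelope $\env_{\alpha f}$ and the function $f_\alpha$. In that case the infimum is attained at the single point $\prox_{\alpha f}(x)$. Adding a constant to $f$ does not change $f_B$.

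\begin{definition}
Let $g$ be sparsity promoting. A \emph{$B$-seed} of $g$ is a function $f\in\Gamma_0(\R^n)$ with $f(0)=0$ and $f_B=g$. We call $g$ \emph{$\alpha$-structured} if it has a seed for $B=\alpha^{-1/2}I$, and \emph{structured} if this holds for some $\alpha>0$.
\end{definition}

Seeds turn out to be sparsity promoting, so this agrees with the terminology of \cite{SST}. They are recovered by the formula
\begin{equation}\label{eq:S}
S_Bg(x)=\inf\left\{\sum_{k=0}^\infty\Big(g(x_k)+\tfrac12\|B(x_{k+1}-x_k)\|^2\Big):\ x_0=x,\ \ x_1,x_2,\ldots\in\R^n\right\}.
\end{equation}
We call the sum the cost of the sequence.

\begin{theorem}\label{thm:inverse}
A sparsity promoting function $g$ has a $B$-seed if and only if $S_Bg$ is convex. In that case $S_Bg$ is the only $B$-seed of $g$, and it is sparsity promoting.
\end{theorem}

\begin{proof}
Let $f$ be a $B$-seed. Then $f=g+\env_{B,f}$ and $\env_{B,f}(0)=0$. For $0<\tau<1$ and any $u$,
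$$
0\le f(\tau u)+\tfrac{\tau^2}{2}\|Bu\|^2\le\tau f(u)+\tfrac{\tau^2}{2}\|Bu\|^2.
$$
Dividing by $\tau$ and letting $\tau\to0$ gives $f\ge0$. Hence $f\ge g$ and $\partial g(0)\subseteq\partial f(0)$, so $f$ is sparsity promoting.

Let $x_0\in\dom f$ and $\varepsilon>0$. Choose $x_{k+1}$ to attain the infimum in $\env_{B,f}(x_k)$ within $2^{-k}\varepsilon$. The $k$-th term of the cost is then at most $f(x_k)-f(x_{k+1})+2^{-k}\varepsilon$. Summing and letting $\varepsilon\to0$ gives $S_Bg\le f$.

Next, take any sequence of finite cost $A$. It lies in $\dom g=\dom f$, and iterating $f=g+\env_{B,f}$ gives $f(x_0)\le A+f(x_N)$ for all $N$. Testing the envelope at $x_N$ with $u=(1-1/N)x_N$ and using $f(u)\le(1-1/N)f(x_N)$, we get
$$
f(x_N)\le Ng(x_N)+\frac{\|Bx_N\|^2}{2N}.
$$
The first term has lower limit zero because $\sum g(x_k)<\infty$. The second tends to zero, because for each fixed $M$ and all $N>M$,
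$$
\|Bx_N\|\le\|Bx_M\|+\sqrt N\Big(\sum_{k\ge M}\|B(x_{k+1}-x_k)\|^2\Big)^{1/2}.
$$
Thus $f(x_0)\le A$, which proves $f=S_Bg$.

Conversely, suppose that $f=S_Bg$ is convex. We have $f\ge0$ and $f(0)=0$, and splitting off the first term in \eqref{eq:S} gives $f=g+\env_{B,f}$. The envelope is convex and lies between $0$ and $\frac12\|B\cdot\|^2$, so it is continuous. Hence $f$ is lower semicontinuous and is a $B$-seed.
\end{proof}

If $g$ is convex, then the cost is jointly convex in the sequence, and so $S_Bg$ is convex.

\begin{corollary}
Every convex sparsity promoting function is $\alpha$-structured for every $\alpha>0$.
\end{corollary}

For separable concave penalties, formula \eqref{eq:S} removes both the dimension and the matrix from the problem.

\begin{proposition}\label{prop:reduce}
Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, concave, and not identically zero, with $\rho(0)=0$. Put $g(x)=\sum_{i=1}^n\rho(|x_i|)$.
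\begin{itemize}
\item[(i)] If $\rho(|\cdot|)$ is $\alpha$-structured on $\R$, then $g$ is $\alpha$-structured.
\item[(ii)] If $g$ has a $B$-seed with $B\ne0$, then $\rho(|\cdot|)$ is $\alpha$-structured for $\alpha^{-1}=\max_i\|Be_i\|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i): If $h$ is the seed on $\R$, take $f(x)=\sum_ih(x_i)$.

(ii): Let $i$ attain the maximum and set $\pi(x)=\alpha\langle Be_i,Bx\rangle$. Then $\pi(e_i)=1$, and the Cauchy--Schwarz inequality gives $|\pi(e_j)|\le1$ for all $j$ and $\pi(x)^2\le\alpha\|Bx\|^2$. Since $\rho$ is nondecreasing and subadditive,
$$
\rho(|\pi(x)|)\le\rho(\|x\|_1)\le g(x).
$$
Consider \eqref{eq:S} on $\R$, for $\rho(|\cdot|)$ and the scalar $\alpha^{-1/2}$. The map $\pi$ sends a sequence starting at $te_i$ to a scalar sequence starting at $t$ with no greater cost. Multiplying a scalar sequence by $e_i$ preserves its cost. The scalar infimum therefore equals $S_Bg(te_i)$, which is convex in $t$. Now apply Theorem~\ref{thm:inverse}.
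\end{proof}

\section{Structured Folded Concave Penalties}\label{sec:main}

By \cite[Proposition 2]{SST}, the function $f_\alpha+\frac1{2\alpha}\|\cdot\|^2$ is convex for every $f\in\Gamma_0(\R^n)$. A concave $\rho$ with $\rho(|\cdot|)=f_\alpha$ must therefore have a Lipschitz derivative. This excludes the capped $\ell_1$ penalty and $|x|^q$ for $0<q<1$, and it shows that nothing is lost in the following definition.

\begin{definition}
A \emph{folded concave penalty} is a concave function $\rho:[0,\infty)\to[0,\infty)$ with a Lipschitz derivative, $\rho(0)=0$, and $\lambda:=\rho'(0)>0$. We call $\rho$ structured, or $\alpha$-structured, if $\rho(|\cdot|)$ is.
\end{definition}

Derivatives at $0$ are taken from the right. Note that $0\le\rho'\le\lambda$. Fix $\alpha>0$, put $\ell=\alpha\lambda$, and define $X:\R\to[0,\infty)$ by
\begin{equation}\label{eq:X}
X(t)=\ell t_+\quad(t\le1),\qquad X(t+1)=2X(t)-X(t-1)+\alpha\rho'(X(t))\quad(t\ge0).
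\end{equation}
The two rules give the same value of $X(1)$. With $U(t)=X(t)-X(t-1)$, we have $U(t)=\ell t_+$ for $t\le1$, and
\begin{equation}\label{eq:U}
U(t+1)=U(t)+\alpha\rho'(X(t))\quad(t\ge0),\qquad X(t)=\sum_{j\ge0}U(t-j).
\end{equation}
Induction over unit intervals shows that $X$ and $U$ are well defined, nonnegative, and locally Lipschitz.

A \emph{profile} is a measurable function $d:[0,\infty)\to[0,1]$, defined up to null sets, such that $d=1$ on $[0,1]$ and $d(t+1)\le d(t)$. For a profile, set
$$
U_d(t)=\ell\int_0^{t_+}d,\qquad X_d(t)=\sum_{j\ge0}U_d(t-j).
$$
The function $X_d$ is locally Lipschitz, and $X_d'\ge\ell$ almost everywhere on $[0,\infty)$. Hence it is an increasing homeomorphism of $[0,\infty)$.

\begin{theorem}\label{thm:param}
Fix $\alpha,\lambda>0$. Then the following hold.
\begin{itemize}
\item[(i)] A folded concave penalty with $\rho'(0)=\lambda$ is $\alpha$-structured if and only if $U$ is nondecreasing.
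\item[(ii)] These $\alpha$-structured penalties are in bijection with profiles. The penalty $\rho$ and the even seed $f$ corresponding to $d$ are given by
\begin{equation}\label{eq:param}
\rho'(X_d(t))=\lambda\int_t^{t+1}d,\qquad f'(X_d(t))=\lambda\int_0^{t+1}d\qquad(t\ge0),
\end{equation}
and for this penalty $X=X_d$ and $U=U_d$.
\end{itemize}
\end{theorem}

\begin{proof}
First, let $f$ be a seed of $\rho(|\cdot|)$, and put $p=\prox_{\alpha f}$. We have $f=\rho(|\cdot|)+\env_{\alpha f}$ and $p(0)=0$. Hence $f$ is $C^1$ on $[0,\infty)$ and $\partial f(0)=[-\lambda,\lambda]$. It follows that $p=0$ on $[0,\ell]$, and that \eqref{eq:herman} holds for $x\ge0$ with the increasing function $\varphi(x)=x+\alpha f'(x)$.

The identity $p(X(t))=X(t-1)$ holds for $t\in[0,1]$. If it holds at some $t\ge0$, then \eqref{eq:herman} and \eqref{eq:X} give $\varphi(X(t))=X(t+1)$, so it holds at $t+1$. Therefore $X(t+1)=\varphi(X(t))$ for all $t\ge0$. Consequently $X$ is increasing on $[0,\infty)$, and $U(t+1)=\alpha f'(X(t))$ is nondecreasing there. So $U$ is nondecreasing on $\R$.

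Second, suppose that $U$ is nondecreasing. By \eqref{eq:U}, $X$ is nondecreasing and $U(t+1)-U(t)$ is nonincreasing for $t\ge0$. Thus $d=U'/\ell$ is a profile, $X=X_d$, and the first formula in \eqref{eq:param} holds.

Finally, let $d$ be any profile. Define $\rho$ and an even function $f$ by \eqref{eq:param} and $\rho(0)=f(0)=0$. The function $\rho'$ is nonnegative and nonincreasing, with $\rho'(0)=\lambda$. It is Lipschitz because $X_d'\ge\ell$. The function $f$ is convex, $\partial f(0)=[-\lambda,\lambda]$, and
$$
X_d(t)+\alpha f'(X_d(t))=X_d(t+1)\qquad(t\ge0).
$$
Hence $\prox_{\alpha f}(X_d(t))=X_d(t-1)$ for all $t\ge0$, and
$$
\alpha f_\alpha'(X_d(t))=U_d(t+1)-U_d(t)=\alpha\rho'(X_d(t)).
$$
So $f_\alpha=\rho(|\cdot|)$. The last equality also shows that $X_d$ satisfies \eqref{eq:X}. Thus $X=X_d$ and $U=U_d$, and $\rho$ determines $d$.
\end{proof}

To test a given penalty, we must decide whether $U$ is monotone. We prepare for this with two lemmas. The first compares the speed of an orbit with the height of $\rho$. For $s\in(0,1]$, write
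\begin{equation}\label{eq:orbit}
x_k=X(s+k-1)\quad(k\ge0),\qquad u_k=x_k-x_{k-1}=U(s+k-1)\quad(k\ge1).
\end{equation}
Then $u_1=\ell s$ and $u_{k+1}=u_k+\alpha\rho'(x_k)$. In particular, $0<u_k\le u_{k+1}$, $u_k\le\ell k$, and $x_k\to\infty$.

\begin{lemma}\label{lem:energy}
Let $\rho$ be a folded concave penalty.
\begin{itemize}
\item[(i)] For every $s\in(0,1]$ and $k\ge1$, we have $u_k^2\ge\alpha(\rho(x_k)-\rho(\ell))$.
\item[(ii)] If $\sum_{k\ge1}U(k)^{-2}<\infty$, then $\int_1^\infty\rho^{-3/2}<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts use $u_{k+1}^2-u_k^2=\alpha\rho'(x_k)(u_k+u_{k+1})$.

(i): By concavity, the right side is at least $\alpha(\rho(x_{k+1})-\rho(x_k))$. Sum over $k$ and use $x_1\le\ell$.

(ii): Take $s=1$, so that $u_k=U(k)\ge\ell$ and $u_{k+1}\le2u_k$. The right side is now at most $3\alpha(\rho(x_k)-\rho(x_{k-1}))$. Hence $u_{k+1}^2\le\ell^2+3\alpha\rho(x_k)\le C\rho(x_k)$ for $k\ge1$, with $C$ independent of $k$. Therefore
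$$
\int_{x_k}^{x_{k+1}}\rho^{-3/2}\le u_{k+1}\rho(x_k)^{-3/2}\le C^{3/2}u_{k+1}^{-2},
$$
and we sum over $k$.
\end{proof}

The second lemma is a form of the classical discrete Sturm comparison argument (see, e.g., \cite{Patula}).

\begin{lemma}\label{lem:sturm}
For sequences $(y_k)$ and $(z_k)$, put $W_k=y_kz_{k+1}-y_{k+1}z_k$.
\begin{itemize}
\item[(i)] If $y_{k+1}+y_{k-1}=(2-\bar\kappa_k)y_k$ and $z_{k+1}+z_{k-1}=(2-\kappa_k)z_k$, then
$$
W_k-W_{k-1}=(\bar\kappa_k-\kappa_k)y_kz_k.
$$
\item[(ii)] Suppose these equations hold with $\bar\kappa_k\ge\kappa_k$ for all $k\ge1$. If both sequences are positive for $k\ge0$, $(z_k)$ is nondecreasing, and $W_0>0$, then $\sum_{k\ge1}z_k^{-2}\le y_0/(z_0W_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) follows by substitution. In (ii), it gives $W_k\ge W_0$, so
$$
\frac{W_0}{z_{k+1}^2}\le\frac{W_k}{z_kz_{k+1}}=\frac{y_k}{z_k}-\frac{y_{k+1}}{z_{k+1}}.
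$$
Summing over $k\ge0$ gives the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\rho\in C^2[0,\infty)$ be a folded concave penalty such that $\rho''$ is monotone on $[R,\infty)$ for some $R>0$. The following are equivalent:
\begin{itemize}
\item[(i)] for some $n$ and some nonzero matrix $B$, the function $\sum_{i=1}^n\rho(|x_i|)$ has a $B$-seed;
\item[(ii)] $\displaystyle\int_1^\infty\rho(x)^{-3/2}\,dx<\infty$;
\item[(iii)] there is $\alpha_0>0$ such that $\sum_{i=1}^n\rho(|x_i|)$ is $\alpha$-structured for all $n$ and all $\alpha\in(0,\alpha_0]$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). For the other two implications, Proposition~\ref{prop:reduce} lets us work on $\R$ with the ordinary envelope. Since $\rho''$ is nonpositive and integrable, it is nondecreasing on $[R,\infty)$.

By \eqref{eq:X}, the restriction of $X$ to each interval $[k,k+1]$ is $C^1$. Put $\xi=X'$ off the integers, and $\kappa(t)=-\alpha\rho''(X(t))\ge0$. The function $\kappa$ is continuous. We have $\xi=0$ on $(-1,0)$, $\xi=\ell$ on $(0,1)$, and
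\begin{equation}\label{eq:jacobi}
\xi(t+1)+\xi(t-1)=(2-\kappa(t))\xi(t),\qquad U'(t)=\xi(t)-\xi(t-1)\qquad(t>0,\ t\notin\mathbb Z).
\end{equation}

\medskip\noindent
(i)$\Rightarrow$(ii): Suppose $\rho$ is $\alpha$-structured. By Theorem~\ref{thm:param}, $\xi(t+1)\ge\xi(t)\ge\ell$ for noninteger $t>0$. Choose an integer $T\ge1$ with $X(T)\ge R$, so that $\kappa$ is nonincreasing on $[T,\infty)$. By Lemma~\ref{lem:energy}(ii), it is enough to prove
\begin{equation}\label{eq:goal}
\sum_{k\ge1}U(k)^{-2}<\infty,\qquad\text{where }U(k)=\int_{k-1}^k\xi.
\end{equation}
Let $r(t)=\xi(t+1)/\xi(t)$. There are two cases.

\underline{Case 1: $r(t)<r(t')$ for some nonintegers $T<t<t'$.} Choose a compact interval $J$ of positive length around $t'$, lying to the right of $t$ and containing no integer, on which $r>r(t)$. For $\tau\in J$, apply Lemma~\ref{lem:sturm}(ii) with $y_k=\xi(t+k)$ and $z_k=\xi(\tau+k)$. Here $\kappa(t+k)\ge\kappa(\tau+k)$, and $W_0=\xi(t)\xi(\tau)(r(\tau)-r(t))$ is bounded away from zero on $J$. Hence $\sum_{k\ge1}\xi(\tau+k)^{-2}$ is bounded on $J$. Let $j$ be the integer with $J\subset(j-1,j)$. Jensen's inequality gives
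$$
U(j+k)^{-2}\le\Big(\int_J\xi(\tau+k)\,d\tau\Big)^{-2}\le|J|^{-3}\int_J\xi(\tau+k)^{-2}\,d\tau,
$$
and \eqref{eq:goal} follows.

\underline{Case 2: $r$ is nonincreasing on $(T,\infty)\setminus\mathbb Z$.} Here we use the corner at the origin. Consider the one-sided limits $y_k=\xi(k+)$ and $z_k=\xi(k-)$. Because $\kappa$ is continuous, both satisfy the recurrence with coefficient $\kappa(k)$ for $k\ge1$. Also $y_0=\ell$, $z_0=0$, and $z_1=\ell$. By Lemma~\ref{lem:sturm}(i), $W_1=W_0=\ell^2$. Lemma~\ref{lem:sturm}(ii), with the indices shifted by one, now gives $\sum_{k\ge1}z_k^{-2}<\infty$.

For $\tau\in(T,T+1)$ and $j\ge0$, monotonicity of $r$ gives $r(\tau+j)\ge z_{T+j+2}/z_{T+j+1}$. Multiplying these inequalities, we get $\xi(\tau+k)\ge\ell z_{T+k+1}/z_{T+1}$. Integration over $\tau$ yields $U(T+k+1)\ge\ell z_{T+k+1}/z_{T+1}$, and \eqref{eq:goal} follows again.

\medskip\noindent
(ii)$\Rightarrow$(iii): Fix $s\in(0,1)$ and use the notation \eqref{eq:orbit}. Put $\xi_k=\xi(s+k-1)$ and $\kappa_k=-\alpha\rho''(x_k)$, so that
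\begin{equation}\label{eq:xik}
\xi_0=0,\qquad\xi_1=\ell,\qquad\xi_{k+1}+\xi_{k-1}=(2-\kappa_k)\xi_k\quad(k\ge1).
\end{equation}
We will show that $\xi_k>0$ for all $k\ge1$ once $\alpha$ is below a threshold independent of $s$. The sequence $(\xi_k)$ is then concave and bounded below, hence nondecreasing. By \eqref{eq:jacobi} this gives $U'\ge0$ off the integers, and Theorem~\ref{thm:param} finishes the proof. Below, the constants $C$ and all smallness conditions on $\alpha$ depend only on $\rho$ and $R$.

We first estimate the speeds $u_k$. By (ii), $\rho$ is unbounded, so $\mu:=\rho'(R)/(2\lambda)>0$. Take $\alpha\le1$ so small that $\rho(\ell)\le\rho(R)/2$. Let $K\ge2$ be the first index with $x_K\ge R$. Then
\begin{equation}\label{eq:early}
u_k\ge(k-1)\alpha\rho'(R)\ge\mu\ell k\qquad(2\le k\le K).
\end{equation}
Since $x_{K-1}<R$, we get $K\le C\alpha^{-1/2}$, and hence $u_k\le\ell K\le C\sqrt\alpha$ for $k\le K$. For $k>K$, Lemma~\ref{lem:energy}(i) gives $u_k^2\ge\alpha\rho(x_k)/2$. Therefore
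\begin{equation}\label{eq:late}
\sum_{k>K}\frac{\ell^2}{u_k^2}=\ell^2\sum_{k>K}\frac{x_k-x_{k-1}}{u_k^3}\le\ell^2\Big(\frac2\alpha\Big)^{3/2}\int_R^\infty\rho^{-3/2}\le C\sqrt\alpha.
\end{equation}

Next, we compare $(\xi_k)$ with $(u_k)$. For $k\ge2$,
$$
u_{k+1}+u_{k-1}=(2-\bar\kappa_k)u_k,\qquad\text{where }\bar\kappa_k=-\frac{\alpha}{u_k}\int_{x_{k-1}}^{x_k}\rho''.
$$
For $k>K$, monotonicity of $\rho''$ gives $\bar\kappa_k\ge\kappa_k$. For $2\le k\le K$, the bound $u_k\le C\sqrt\alpha$ and the uniform continuity of $\rho''$ on $[0,R+1]$ give $|\bar\kappa_k-\kappa_k|\le\alpha\varepsilon$. Here $\varepsilon=\varepsilon(\alpha)$ does not depend on $s$ and tends to zero with $\alpha$.

Fix an integer $k_0\ge2$ with $2\mu^{-2}/(k_0-1)\le1/4$. Since $\rho''$ is bounded, \eqref{eq:xik} shows that $\xi_k/\ell\to k$ as $\alpha\to0$, uniformly in $s$ and $k\le k_0$. For small $\alpha$ we thus have $\xi_1,\dots,\xi_{k_0}>0$ and $\xi_{k_0}/u_{k_0}\ge3/4$.

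Now suppose $\xi_1,\dots,\xi_N>0$ for some $N\ge k_0$. By concavity, $\xi_k\le\ell k$ for $k\le N$. Put $W_k=u_k\xi_{k+1}-u_{k+1}\xi_k$. Then $W_1\ge-u_2\xi_1\ge-2\ell^2$, and Lemma~\ref{lem:sturm}(i) gives
$$
W_k\ge-\ell^2\big(2+\alpha\varepsilon\min\{k,K\}^3\big)\qquad(1\le k\le N).
$$
Using $u_{k+1}\ge u_k$, \eqref{eq:early}, \eqref{eq:late}, and $K\le C\alpha^{-1/2}$, we obtain
\begin{align*}
\frac{\xi_{N+1}}{u_{N+1}}=\frac{\xi_{k_0}}{u_{k_0}}+\sum_{k=k_0}^N\frac{W_k}{u_ku_{k+1}}
&\ge\frac34-\sum_{k_0\le k\le K}\frac{2+\alpha\varepsilon k^3}{\mu^2k^2}-C\sqrt\alpha\,(2+\alpha\varepsilon K^3)\\
&\ge\frac12-C(\varepsilon+\sqrt\alpha).
\end{align*}
This is positive for small $\alpha$, independently of $N$ and $s$. The induction is complete.
\end{proof}

A penalty leaves large entries unbiased in the sense of \cite{Zhang} when it is eventually constant. Such a penalty fails (ii), and its second derivative eventually vanishes.

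\begin{corollary}
No eventually constant folded concave penalty of class $C^2[0,\infty)$ is structured.
\end{corollary}

\begin{remark}
Neither regularity hypothesis in Theorem~\ref{thm:main} can be removed. MCP is bounded and structured, and its second derivative has a single jump. Example 4 below is bounded, structured, and $C^\infty$, but its second derivative is not eventually monotone.
\end{remark}

\section{Piecewise Quadratic Penalties}\label{sec:special}

A jump of $\rho''$ can cancel the effect of the corner used in Case 2 above. We now determine exactly when this happens in the family
\begin{equation}\label{eq:Q}\tag{$\mathcal Q$}
\rho'(x)=\lambda\min\left\{1,\frac{(b_2-x)_+}{b_2-b_1}\right\},\qquad0\le b_1<b_2,
\end{equation}
which contains MCP and SCAD.

For integers $m,N\ge1$, let $\omega_{m,N}$ be the solution of
\begin{equation}\label{eq:omega}
\tan(N\omega)\tan\frac\omega2=\frac1{2m-1},\qquad0<\omega\le\frac{\pi}{2N+1}.
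\end{equation}
It exists and is unique because the left side increases from $0$ to $1$ on this interval. Put
$$
c_{m,N}=4\sin^2(\omega_{m,N}/2).
$$
Define polynomials in $c$ by $P_{-1}=P_0=1$ and $P_{j+1}=(2-c)P_j-P_{j-1}$. We say that $(m,N)$ \emph{fits} a number $c>0$ if
$$
P_0(c),\dots,P_{N-1}(c)>0\qquad\text{and}\qquad mP_N(c)=(m-1)P_{N-1}(c).
$$

\begin{lemma}\label{lem:fit}
Let $m,N\ge1$ be integers.
\begin{itemize}
\item[(i)] The pair $(m,N)$ fits $c$ if and only if $c=c_{m,N}$.
\item[(ii)] If $(m,N)$ and $(m',N')$ fit the same $c$ and $|m-m'|\le1$, then the pairs are equal.
\item[(iii)] We have $c_{m,1}=1/m$. For $N\ge2$, the number $c_{m,N}$ is algebraic and irrational.
\end{itemize}
\end{lemma}

\begin{proof}
(i): If $(m,N)$ fits $c$, then $P_N\ge0$, and so $P_1=1-c\ge0$. Also $c_{m,N}\le1$. We may therefore write $c=4\sin^2(\omega/2)$ with $0<\omega\le\pi/3$, and then
$$
P_j=\frac{\cos((j+\frac12)\omega)}{\cos(\omega/2)}.
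$$
The conditions $P_0,\dots,P_{N-1}>0$ and $P_N\ge0$ say that $(2N+1)\omega\le\pi$. On this range, the addition formula turns $mP_N=(m-1)P_{N-1}$ into \eqref{eq:omega}.

(ii): Put $D_j=P_{j-1}-P_j$, so that $D_0=0$ and $D_{j+1}=D_j+cP_j$. If $(m,N)$ fits $c$, then $0<D_1<\dots<D_N$. The ratios $Q_j=P_{j-1}/D_j$ satisfy
\begin{equation}\label{eq:ratios}
Q_1=1/c,\qquad Q_N=m,\qquad Q_{j+1}<P_j/D_j=Q_j-1\quad(1\le j<N).
\end{equation}
If $N'<N$, then $m'=Q_{N'}>m+1$, which is excluded. By symmetry $N=N'$, and then $m=Q_N=m'$.

(iii): The value of $c_{m,1}$ follows from \eqref{eq:ratios}. The polynomial $mP_N-(m-1)P_{N-1}$ has integer coefficients, leading coefficient $\pm m$, and constant term $1$. Its positive rational roots are therefore at least $1/m$. For $N\ge2$, however, \eqref{eq:ratios} gives $c_{m,N}<1/m$.
\end{proof}

\begin{theorem}\label{thm:quad}
The penalty \eqref{eq:Q} is $\alpha$-structured if and only if there are integers $m,N\ge1$ with
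$$
b_1=\alpha\lambda\,\frac{m(m-1)}2\qquad\text{and}\qquad b_2-b_1=\frac{\alpha\lambda}{c_{m,N}}.
$$
\end{theorem}

\begin{proof}
Put $c=\alpha\lambda/(b_2-b_1)$.

``$\Rightarrow$'': By Theorem~\ref{thm:param}, $X$ is an increasing homeomorphism of $[0,\infty)$. Define $t_1,t_2\ge0$ by $X(t_i)=b_i$. On $[t_2,\infty)$, the function $U$ is nondecreasing and, by \eqref{eq:U}, periodic. So it is constant there.

For almost every $s\in(0,1)$, the points $s+k-1$ avoid $t_1$ and $t_2$, and $X$ is differentiable at all of them. For such $s$, put $\xi_k=X'(s+k-1)$. Let $m=m(s)\ge1$ be the first index with $s+m-1>t_1$, and let $N=N(s)$ be the number of indices $k$ with $t_1<s+k-1<t_2$. Differentiating \eqref{eq:X} gives, for $k\ge1$,
\begin{equation}\label{eq:pw}
\xi_{k+1}-2\xi_k+\xi_{k-1}=\begin{cases}-c\,\xi_k,&\text{if }m\le k<m+N;\\0,&\text{otherwise.}\end{cases}
\end{equation}
Hence $\xi_k=\ell k$ for $0\le k\le m$. Since $U$ is constant beyond $t_2$, we also have $\xi_{m+N}=\xi_{m+N-1}$, which forces $N\ge1$. Solving \eqref{eq:pw} backwards gives
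$$
\xi_{m+N-1-j}=\xi_{m+N}P_j(c)\qquad(-1\le j\le N).
$$
As $\xi_k>0$ for $k\ge1$, the pair $(m(s),N(s))$ fits $c$.

By its definition, $m(s)$ takes at most two values, and they are consecutive. Lemma~\ref{lem:fit}(ii) shows that it is constant for almost every $s$. Therefore $t_1$ is an integer, namely $m-1$, and
$$
b_1=X(m-1)=\sum_{k=1}^{m-1}\ell k=\ell\,\frac{m(m-1)}2.
$$
Finally, $c=c_{m,N}$ by Lemma~\ref{lem:fit}(i).

``$\Leftarrow$'': Set $\xi_k=\ell k$ for $0\le k\le m$, set $\xi_k=\ell mP_{m+N-1-k}(c)/P_{N-1}(c)$ for $m-1\le k\le m+N$, and set $\xi_k=\xi_{m+N}$ for larger $k$. The first two rules agree where they overlap because $(m,N)$ fits $c$. This sequence satisfies \eqref{eq:pw}. Its increments $\xi_k-\xi_{k-1}$ start at $\ell$, are nonincreasing, and vanish for $k\ge m+N$. Hence $d=(\xi_k-\xi_{k-1})/\ell$ on $(k-1,k)$ defines a profile, and $X_d'=\xi_k$ on that interval.

Let $\tilde\rho$ be the $\alpha$-structured penalty with profile $d$. By \eqref{eq:param} and \eqref{eq:pw}, $\tilde\rho'$ equals $\lambda$ up to $X_d(m-1)=b_1$. It then decreases with slope $-c/\alpha=-\lambda/(b_2-b_1)$ up to $X_d(m+N-1)$, and vanishes from there on. Thus $\tilde\rho=\rho$.
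\end{proof}

\section{Examples}\label{sec:ex}

We now apply these results to specific penalties. By Proposition~\ref{prop:reduce}, every negative conclusion below holds in all dimensions and for all nonzero matrices $B$.

\subsection{Example 1: Smooth penalties}

Let $\epsilon>0$ and $0<q<1$. The smoothed $\ell_q$ penalty $\rho(x)=(x+\epsilon)^q-\epsilon^q$ has a monotone second derivative, and $\rho(x)^{-3/2}\sim x^{-3q/2}$. By Theorem~\ref{thm:main}, it is structured if and only if $q>2/3$.

The logarithmic, exponential, arctangent, and transformed $\ell_1$ penalties are positive multiples of
$$
\log(1+x/\epsilon),\qquad1-e^{-x/\epsilon},\qquad\arctan(x/\epsilon),\qquad\frac{x}{x+\epsilon}.
$$
Each satisfies the hypotheses of Theorem~\ref{thm:main} and has a divergent integral. None of them is structured.

\subsection{Example 2: MCP}

MCP is \eqref{eq:Q} with $b_1=0$ and $b_2=a\lambda$. Theorem~\ref{thm:quad} forces $m=1$, and $\omega_{1,N}=\pi/(2N+1)$. Hence MCP is $\alpha$-structured exactly when
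$$
\alpha=4a\sin^2\frac{\pi}{4N+2},\qquad N=1,2,\dots.
$$
The case $N=1$ is the known representation, with $\alpha=a$ and seed $\lambda|\cdot|$. For $N=2$ and $\lambda=1$, we get $\alpha=\frac{3-\sqrt5}2a$ and the seed $|\cdot|+\frac{\sqrt5-1}{2}\env_{\alpha|\cdot|}$.

\subsection{Example 3: SCAD}

SCAD is \eqref{eq:Q} with $b_1=\lambda$ and $b_2=a\lambda$. Fan and Li \cite{FanLi} require $a>2$ and recommend $a=3.7$.

\begin{corollary}\label{cor:scad}
SCAD is structured if and only if $a$ is one of the numbers
$$
a_{m,N}=1+\frac{2}{m(m-1)c_{m,N}},\qquad m\ge2,\quad N\ge1.
$$
These numbers are algebraic and dense in $(1,\infty)$. The only rational one greater than $2$ is $3$. In particular, SCAD with $a=3.7$ is not structured.
\end{corollary}

\begin{proof}
The conditions of Theorem~\ref{thm:quad} become $\alpha=2/(m(m-1))$ and $a=a_{m,N}$. By Lemma~\ref{lem:fit}(iii), $a_{m,N}$ is algebraic, and it is rational only when $N=1$. The number $a_{m,1}=(m+1)/(m-1)$ exceeds $2$ only for $m=2$.

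For density, fix $\theta\in(0,\pi/2)$ and let $m,N\to\infty$ with $N/m\to\theta\tan\theta$. By \eqref{eq:omega}, the angle $\psi=N\omega_{m,N}\in(0,\pi/2)$ satisfies
$$
\tan\psi\cdot2N\tan\frac{\psi}{2N}=\frac{2N}{2m-1}.
$$
Hence $\psi\tan\psi\to\theta\tan\theta$, so $\psi\to\theta$ and $a_{m,N}\to1+2\tan^2\theta$. These limits fill $(1,\infty)$.
\end{proof}

\subsection{Example 4: A smooth bounded structured penalty}

Take $\alpha=\lambda=1$. Let $\chi$ be a nonincreasing $C^\infty$ function equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define $d=1$ on $[0,1)$ and
$$
d(k+s)=\chi(2^ks)+\chi(2^k(1-s))\qquad(k=1,2,\dots,\quad0\le s<1).
$$
This is a profile, so Theorem~\ref{thm:param} gives a structured folded concave penalty $\rho$.

The function $d$ is smooth and equals $1$ near each integer. Hence $t\mapsto\int_t^{t+1}d$ is smooth and is constant near each integer. Away from the integers, $X_d$ is smooth with positive derivative. By \eqref{eq:param}, $\rho\in C^\infty[0,\infty)$. Moreover $\int_0^\infty d\le3$, so the seed is $3$-Lipschitz and
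$$
\rho\le\sup_{v\ge0}\left(3v-\tfrac12v^2\right)=\tfrac92.
$$
The monotonicity hypothesis in Theorem~\ref{thm:main} therefore cannot be replaced by smoothness.

Table~\ref{tab} collects the answers for the standard penalties.

\begin{table}[htb]
\centering
\caption{Standard penalties in the range of $f\mapsto f-\env_{\alpha f}$}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Penalty & Structured & Values of $\alpha$ that work\\
\hline
$\ell_1$, elastic net & always & all\\
Smoothed $\ell_q$ & if and only if $q>2/3$ & all sufficiently small\\
MCP & always & exactly $4a\sin^2\frac{\pi}{4N+2}$, $N\ge1$\\
SCAD & if and only if $a=a_{m,N}$ & $2/(m(m-1))$\\
Logarithmic, exponential & never & none\\
Arctangent, transformed $\ell_1$ & never & none\\
Capped $\ell_1$, $\ell_q$ with $0<q<1$ & never & none\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

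We inverted the construction of structured sparsity promoting functions and determined which folded concave penalties it produces. Among smooth penalties with eventually monotone curvature, it produces exactly those with $\int_1^\infty\rho^{-3/2}<\infty$. MCP and the exceptional SCAD penalties are structured despite being bounded because their curvature jumps at precisely placed points. To obtain the logarithmic penalty or the usual SCAD exactly, one must change more than the seed or the matrix.

Two questions remain open here. We do not know whether the admissible values of $\alpha$ in Theorem~\ref{thm:main} always form an interval. We have also not determined which further penalties can be written as $f_B\circ L$ with a linear map $L$ into a larger space, as in the models of \cite{AYY}.

\end{document}
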